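\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Optimal Bayesian Polynomial Estimator for the Wiener Model]{Optimal Bayesian Polynomial Estimator and\\ Single-Trajectory Learning for the Wiener Model}
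\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how accurately the output function of a Wiener model with known linear dynamics can be learned from one trajectory. Vakili, Mazo and Mohajerin Esfahani found the optimal affine estimator and showed that, for Fourier bases and unstable dynamics, its error does not tend to zero. We extend their theorem to every polynomial degree $d$. For arbitrary bases and time-varying dynamics, degree $d$ can reduce the affine error by at most a factor exponential in $d$. For Fourier bases this gain is attained: after $T$ steps the optimal error is of order $1/T+e^{-\Theta(d)}$. This holds for every controllable system with algebraic eigenvalues whose instability affects the output, whatever its spectral radius, and for a class of priors that includes uniform priors on positive boxes. An explicit estimator reaches the optimal rate $1/T$ in linear time. For lattice frequencies, logarithmic degree attains the minimum mean square error over all estimators, including its leading constant. In that case we also characterize the prior densities under which consistent estimation is possible.
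\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many identification problems involve a sensor whose response is unknown and whose argument is never measured. A vehicle that maps a terrain is an example, since it records a nonlinear function of a position that drifts away from the commanded one. The Wiener model, in which a linear system feeds a static nonlinearity, is the basic description of this situation~\cite{ST17}. With process noise its likelihood is an integral over the whole state trajectory. Likelihood methods~\cite{HLW08,WL18} and Bayesian sampling methods~\cite{LSJ13} have been developed to handle this difficulty.

Vakili, Mazo and Mohajerin Esfahani~\cite{VMM25} avoid the integral by optimizing over affine estimators. Their main theorem gives the optimizer and its mean square error in closed form. They also show that, for Fourier bases and unstable dynamics, this error has a positive limit whatever input is applied, and they recover consistency by using many independent trajectories. More recently, Vakili, Woonings, Paruchuri and Mohajerin Esfahani~\cite{VWPM26} built a nonlinear estimator by iterating between two affine ones. Its advantage is documented by Monte Carlo experiments, and we know of no error bound for it. It has thus remained unclear how much of the affine error is unavoidable.

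Polynomials interpolate between affine estimators and the posterior mean. They have a long history in filtering~\cite{CGR96} and have been studied for Gaussian channels~\cite{AC21}. Schramm and Wein~\cite{SW20} bound their error from below in high-dimensional problems, using Jensen's inequality and Hermite expansions, and our lower bound is related in spirit. Hermite polynomials combined with approximations of logarithmic degree are a familiar tool for estimating nonsmooth functionals~\cite{CL11}.

The closest identifiability results come from scenery reconstruction. Matzinger and Lember~\cite{ML06}, Finucane, Tamuz and Yaari~\cite{FTY11} and Gross~\cite{Gro20} recover a function on a cycle, a finite group or a torus, up to translation, from temporal correlations along a random walk. Translation-invariant moments play a similar role in multi-reference alignment~\cite{BRW17}. We borrow the use of such correlations. A random walk, however, corresponds to the state matrix $A=\eye$. For a general unstable $A$, an error in the state is amplified between samples, so these correlations no longer cancel it. Our main device is a family of statistics, built from integer relations among the powers of $A$, in which the unknown state cancels exactly. For the sharp constant we also use two classical ideas from hidden Markov models: forgetting of the conditional chain~\cite{BRR98,DMR04,CMR05}, and Le Cam's one-step correction of a moment estimator, as applied in~\cite{MRKW17}.

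\medskip
\paragraph{\bf Contributions}
Write $\J_d$ for the least mean square error in degree $d$. Thus $\J_1$ is the error found in~\cite{VMM25}, and $\J_\infty$ is the minimum mean square error (MMSE) over all estimators.
\begin{itemize}
\item \textbf{Optimal Bayesian polynomial estimator:} We extend the affine formula to degree $d$ by a standard projection. For Gaussian measurement noise we prove $C^{-d}\J_1\le\J_d\le\J_1$ for any basis and any dynamics, where $C$ depends only on the prior (Theorem~\ref{thm:poly}).
\item \textbf{Error rate for Fourier bases:} For unstable controllable systems with algebraic eigenvalues, $\J_d$ is of order $1/T+e^{-\Theta(d)}$ (Theorem~\ref{thm:rate}). The constant error of the affine estimator, computed in $O(T^3)$ operations in~\cite{VMM25}, is thereby replaced by an error $O(1/T)$ at cost $O(T)$. This cannot extend to all time-varying systems (Proposition~\ref{prop:ltv}).
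\item \textbf{Optimality among all estimators:} For lattice frequencies and $d\ge C\log T$, both $T\J_d$ and $T\J_\infty$ converge to the same constant (Theorem~\ref{thm:exact}). In this setting, which includes the model benchmarked in~\cite{VMM25}, no estimator has a smaller leading error under the same random input. This applies in particular to those of~\cite{VWPM26}.
\item \textbf{Consistency condition:} For lattice frequencies and any prior density, a finite group of sign changes is the only obstruction to consistency (Proposition~\ref{prop:consistency}).
\end{itemize}

\paragraph{\bf Organization}
The model is fixed in Section~\ref{sec:problem}. General bases are treated in Section~\ref{sec:approach}, Fourier bases in Section~\ref{sec:fourier}, and lattice frequencies in Section~\ref{sec:lattice}. Each of these three sections ends with its proofs. Section~\ref{sec:examples} gives examples and states the limits of the results.

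\medskip
\paragraph{\bf Notation}
We write $j=\sqrt{-1}$, $\eye$ for the identity, $\dagger$ for the pseudoinverse, $D$ for a Jacobian and $\preceq$ for the semidefinite order. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. A \emph{box} is a compact product of intervals with nonempty interior. Expectation at a fixed parameter is $\E_\theta$, and $\|X\|_p=(\E_\theta\|X\|^p)^{1/p}$. The positive constants $c,C$ may change from line to line. They may depend on the model, the prior and the input set, but not on $T$, $d$, the input sequence or the value of $\theta$.

\section{Problem description}\label{sec:problem}

Following~\cite{VMM25}, let
\begin{equation}\label{eq:model}
x_{t+1}=A_tx_t+B_tu_t+w_{t+1},\qquad y_t=h_\theta(x_t)+v_t,\qquad h_\theta(x)=\ip{\phi(x)}{\theta},
\end{equation}
with $x_t\in\R^{n_x}$, $u_t\in\R^{n_u}$ and $y_t\in\R$. The matrices, the real-valued basis $\phi=(\phi_0,\dots,\phi_N)^\tp$ and the laws of $x_0$ and of the noises are known. The parameter $\theta\in\R^{N+1}$ has prior $\Pi$, with mean $\mu_\theta$ and covariance $\Sigma_\theta\succ0$. The variables $\theta,x_0,w_1,w_2,\dots,v_0,v_1,\dots$ are independent. The noises are centred and each $v_t$ has positive variance. The data are $\bar u=(u_0,\dots,u_{T-1})$ and $\bar y=(y_0,\dots,y_T)^\tp$.

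\begin{problem}[\textbf{Bayesian estimation in degree $d$}]\label{prob}
For a fixed input $\bar u$, determine
\[
\J_d(T,\bar u)=\min_{\deg p\le d}\E\|\theta-p(\bar y)\|^2,
\]
where $p$ ranges over polynomial maps $\R^{T+1}\to\R^{N+1}$. For $d=\infty$, all measurable maps are allowed.
\end{problem}

\begin{remark}[\textbf{Inputs and priors}]\label{rem:setting}
We use two conventions.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Random input:} Fix any box $\U\subset\R^{n_u}$, however small. We write $\J_d(T)$ for the mean of $\J_d(T,\bar u)$ when the $u_t$ are uniform on $\U$, independent of each other and of everything else. The estimator sees $\bar u$, so its coefficients may depend on it. The quantity $\J_d(T)$ is nonincreasing in $d$ and in $T$.
\item \textbf{Regular prior:} A prior is \emph{regular} if all its moments are finite and it dominates a positive multiple of Lebesgue measure on some box. Gaussian priors and uniform priors on boxes are regular.
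\end{enumerate}
\end{remark}

\section{Solution Approaches}\label{sec:approach}

In this section the input is fixed. With $\Phi=[\phi(x_0),\dots,\phi(x_T)]$ and $\bar v=(v_0,\dots,v_T)^\tp$, the outputs are $\bar y=\Phi^\tp\theta+\bar v$. The dynamic basis statistics (DBS) of~\cite{VMM25} record two moments of $\Phi$. Degree $d$ requires $2d$ of them.

\begin{definition}[\textbf{Higher-order DBS}]
For times $t_1,\dots,t_k$, put $\mu_\phi^{(t_1,\dots,t_k)}=\E[\phi(x_{t_1})\otimes\dots\otimes\phi(x_{t_k})]$, with value $1$ for the empty list.
\end{definition}

\subsection{The affine estimator}
Let $\bar\Phi=\E\Phi$, $\Sigma_{\bar v}=\Cov(\bar v)$ and $M=\E[(\Phi-\bar\Phi)^\tp\theta\theta^\tp(\Phi-\bar\Phi)]\succeq0$. By \cite[Thm.~3.2]{VMM25} and the matrix inversion lemma, Problem~\ref{prob} with $d=1$ is solved by
\begin{equation}\label{eq:affine}
\begin{aligned}
\hat\theta_{\rm B}&=\mu_\theta+\Sigma_\theta\bar\Phi\big(\bar\Phi^\tp\Sigma_\theta\bar\Phi+M+\Sigma_{\bar v}\big)^{-1}(\bar y-\bar\Phi^\tp\mu_\theta),\\
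\J_1(T,\bar u)&=\tr\Big[\big(\Sigma_\theta^{-1}+\bar\Phi(M+\Sigma_{\bar v})^{-1}\bar\Phi^\tp\big)^{-1}\Big].
\end{aligned}
\end{equation}

\subsection{Optimal Bayesian polynomial estimator}
Let $\bar y^{[d]}$ list the monomials in $\bar y$ of degrees $2,\dots,d$. Removing its best affine prediction leaves
\[
\tilde y=\bar y^{[d]}-\E\bar y^{[d]}-\Cov(\bar y^{[d]},\bar y)\Cov(\bar y)^{-1}(\bar y-\E\bar y).
\]

\begin{theorem}[\textbf{Optimal Bayesian polynomial estimator}]\label{thm:poly}
Let $1\le d<\infty$, and let $\theta$, $\Phi$ and $\bar v$ have finite moments of order $2d$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Closed form:} With $\Gamma=\E[\theta\tilde y^\tp]$ and $\Omega=\E[\tilde y\tilde y^\tp]$, Problem~\ref{prob} is solved by $\hat\theta_{\rm B}+\Gamma\Omega^\dagger\tilde y$, and
\[
\J_d(T,\bar u)=\J_1(T,\bar u)-\tr(\Gamma\Omega^\dagger\Gamma^\tp).
\]
The required moments are, for $a(\theta)\in\{1,\theta_0,\dots,\theta_N\}$,
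\begin{equation}\label{eq:moments}
\E\Big[a(\theta)\prod_{i=1}^ky_{t_i}\Big]=\sum_{I\subset\{1,\dots,k\}}\big\langle\mu_\phi^{(t_i)_{i\in I}},\E[a(\theta)\theta^{\otimes|I|}]\big\rangle\,\E\Big[\prod_{i\notin I}v_{t_i}\Big].
\end{equation}
\item \textbf{Largest possible gain:} If the prior is regular and the measurement noise is Gaussian, there is $C_\Pi$, depending only on the prior, such that
\begin{equation}\label{eq:gain}
C_\Pi^{-d}\,\J_1(T,\bar u)\le\J_d(T,\bar u)\le\J_1(T,\bar u).
\end{equation}
\end{enumerate}
\end{theorem}

Part~(i) is the usual projection formula and reduces to~\eqref{eq:affine} when $d=1$. Part~(ii) is uniform in the basis, the dynamics, the process noise, the input and the horizon. It shows that the optimal estimator of any fixed degree is consistent exactly when the affine one is. To remove an affine error floor, the degree must therefore grow with $T$.

\subsection{Technical Proofs}

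\begin{proof}[Proof of Theorem~\ref{thm:poly}]
(i) In $L^2$, the polynomials in $\bar y$ of degree at most $d$ form the orthogonal sum of the affine functions and the span of the entries of $\tilde y$. The projections of $\theta$ on these spaces are $\hat\theta_{\rm B}$ and $\Gamma\Omega^\dagger\tilde y$. Pythagoras' theorem gives the error. Formula~\eqref{eq:moments} follows by expanding the product and using independence.

(ii) Only the first inequality needs proof. We first claim that every real polynomial $q$ of degree at most $d$ satisfies
\begin{equation}\label{eq:extrap}
q(0)^2+\|\nabla q(0)\|^2\le C_0^{\,d}\int q^2\,\mathrm d\Pi,
\end{equation}
where $C_0$ depends only on $\Pi$. Expand $q$ in the orthonormal product Legendre basis of the box in Remark~\ref{rem:setting}(ii). The three-term recurrence bounds the $k$th Legendre polynomial by $(1+2|s|)^k$ at each complex point $s$. Together with Cauchy's estimate, this bounds the value and gradient at $0$ of each basis element of degree at most $d$ by $C^d$. There are at most $(d+1)^{N+1}$ such elements, so the Cauchy--Schwarz inequality gives~\eqref{eq:extrap}.

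Let $p$ be optimal in degree $d$. For fixed $(\Phi,\bar v)$, apply~\eqref{eq:extrap} to the components of $\vartheta\mapsto p(\Phi^\tp\vartheta+\bar v)-\vartheta$. Since $\theta$ is independent of $(\Phi,\bar v)$, taking expectations yields
\begin{equation}\label{eq:jet}
\E\|p(\bar v)\|^2+\E\|Dp(\bar v)\Phi^\tp-\eye\|^2\le C_0^{\,d}\J_d(T,\bar u).
\end{equation}
Put $\Psi=\E[Dp(\bar v)]$. As $\bar v$ is independent of $\Phi$, Jensen's inequality bounds $\E\|\Psi\Phi^\tp-\eye\|^2$ by the second term of~\eqref{eq:jet}. Gaussian integration by parts gives $\E[p(\bar v)\bar v^\tp]=\Psi\Sigma_{\bar v}$. Hence $\Psi\bar v$ is the orthogonal projection of $p(\bar v)$ on the linear functions of $\bar v$, and $\E\|\Psi\bar v\|^2$ is at most the first term of~\eqref{eq:jet}. Using the linear estimator $\Psi\bar y$, we get
\[
\J_1(T,\bar u)\le\E\|(\Psi\Phi^\tp-\eye)\theta\|^2+\E\|\Psi\bar v\|^2\le(1+\E\|\theta\|^2)\,C_0^{\,d}\J_d(T,\bar u).\qedhere
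\]
\end{proof}

\section{Fourier Basis}\label{sec:fourier}

From now on the basis is that of~\cite{VMM25}, namely
\[
\phi_0(x)=1,\qquad\phi_n(x)=e^{j\ip{f_n}{x}}+e^{-j\ip{f_n}{x}}\quad(1\le n\le N).
\]
Here $N\ge1$, and the vectors $\pm f_1,\dots,\pm f_N\in\R^{n_x}$ are distinct but otherwise arbitrary.

\begin{assumption}\label{ass}
The model satisfies the following conditions.
\begin{enumerate}[label=(\alph*)]
\item $A_t=A$, $B_t=B$, $w_t\sim\mathcal N(0,\Sigma_w)$ and $v_t\sim\mathcal N(0,\sigma^2)$, with $\Sigma_w\succ0$, and $x_0$ is a nondegenerate Gaussian vector.
\item The pair $(A,B)$ is controllable.
\item The eigenvalues of $A$ are algebraic numbers.
\end{enumerate}
\end{assumption}

Condition~(c) holds for every matrix with rational entries and does not restrict the spectral radius. Assumption~\ref{ass} is in force throughout, except in Proposition~\ref{prop:ltv}. Unless an input $\bar u$ is specified, it is the random input of Remark~\ref{rem:setting}(i).

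\subsection{Statistics that cancel the state}
Let $\mathsf F_k$ be the set of sums of $k$ elements of $\{0,\pm f_1,\dots,\pm f_N\}$, with repetition, and write
\[
h_\theta(x)^k=\sum_{g\in\mathsf F_k}c_k(g;\theta)\,e^{j\ip gx}.
\]
Each $c_k(g;\cdot)=c_k(-g;\cdot)$ is a nonzero polynomial with nonnegative coefficients. In particular, $c_1(0;\theta)=\theta_0$ and $c_1(f_n;\theta)=\theta_n$.

\begin{definition}[\textbf{Resonance}]
A resonance is a list of triples $(t_i,k_i,g_i)_{i=1}^\kappa$, each consisting of a time, an order $k_i\ge1$ and a frequency $g_i\in\mathsf F_{k_i}$, such that, with $t_0=0$,
\[
t_i-t_{i-1}\ge n_x\quad(1\le i\le\kappa),\qquad\sum_{i=1}^\kappa(A^\tp)^{t_i}g_i=0.
\]
Its \emph{value} is the polynomial $\prod_ic_{k_i}(g_i;\theta)$.
\end{definition}

Let $H_k$ be the Hermite polynomial normalized by $\E H_k(s+v_t)=s^k$ for all $s\in\R$.

\begin{lemma}[\textbf{Unbiased resonance statistic}]\label{lem:resonance}
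For each resonance there is a bounded real function $\omega$ such that, for every $\theta$ and every value of $x_0$,
\[
\E_\theta\Big[\omega(u_0,\dots,u_{t_\kappa-1})\prod_{i=1}^\kappa H_{k_i}(y_{t_i})\,\Big|\,x_0\Big]=\prod_{i=1}^\kappa c_{k_i}(g_i;\theta).
\]
\end{lemma}

The right side does not involve $x_0$. The statistic can therefore be repeated along the trajectory, however large the state becomes. The next lemma supplies enough resonances.

\begin{lemma}[\textbf{Integer relays}]\label{lem:relay}
For every integer $L\ge1$ there are a finite set $\Rel\subset L\Z\setminus\{0\}$ and nonzero integers $(q_s)_{s\in\Rel}$ such that $A^t=\sum_{s\in\Rel}q_sA^{t+s}$ for all large $t$.
\end{lemma}

We call $(\Rel,q)$ a \emph{relay} of spacing $L$, and put $Q_n^{\Rel}(\theta)=\prod_{s\in\Rel}c_{|q_s|}(q_sf_n;\theta)$. Empty products equal $1$. Fix a relay $(\Rel,q)$ of spacing $n_x$. Fix a second relay $(\Rel',q')$ whose spacing is a multiple of $n_x$ larger than every $|s|$, $s\in\Rel$. For a fixed large $t$, consider the three lists
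\[
(t,1,f_n),\qquad(t+s,|q_s|,q_sf_n)_{s\in\Rel},\qquad(t+s,|q'_s|,q'_sf_n)_{s\in\Rel'}.
\]
All their times are at least $n_x$ apart, and for each list $\sum_i(A^\tp)^{t_i}g_i=(A^\tp)^tf_n$. Any two of them therefore form a resonance once the frequencies of one are negated. The single triple $(n_x,1,0)$ is also a resonance. The values of these $3N+1$ resonances form a vector $m(\theta)$ with entries
\begin{equation}\label{eq:m}
m_0=\theta_0,\qquad m_{n1}=\theta_nQ_n^{\Rel},\qquad m_{n2}=\theta_nQ_n^{\Rel'},\qquad m_{n3}=Q_n^{\Rel}Q_n^{\Rel'}.
\end{equation}
As in the classical triad formula of factor analysis, the auxiliary factors cancel: $m_{n1}m_{n2}/m_{n3}=\theta_n^2$.

\begin{definition}[\textbf{Admissible box}]
A box $\Theta\subset\R^{N+1}$ is admissible if the polynomial $\prod_{n=1}^N\theta_nQ_n^{\Rel}Q_n^{\Rel'}$ has no zero in $\Theta$.
\end{definition}

This polynomial is nonzero and has nonnegative coefficients. Hence every box in $(0,\infty)^{N+1}$ is admissible, and almost every point of $\R^{N+1}$ has an admissible neighbourhood. For $A=\eye$ one can take $Q_n^{\Rel}=Q_n^{\Rel'}=\theta_n$, so admissibility only says that $\theta_1,\dots,\theta_N$ do not vanish on $\Theta$.

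\subsection{Single-trajectory error rate}\label{sec:rate}
Let $\Theta$ be admissible. Lemma~\ref{lem:resonance} gives a vector statistic $Z$ with conditional mean $m(\theta)$. For some fixed $\ell$ and $k$, it depends only on $(u_0,\dots,u_{\ell-1},y_1,\dots,y_\ell)$ and has degree at most $k$ in the outputs. Each $m_{ni}$ has constant sign on $\Theta$. After multiplying the entries of $Z$ and $m$ by nonzero constants, we may assume that
\[
2\delta\le m_{ni}(\theta)\le1\qquad(\theta\in\Theta)
\]
for some $\delta\in(0,1/2]$. On a neighbourhood of $\Theta$ we then have $\theta=G(m(\theta))$, where
\begin{equation}\label{eq:G}
G_0(s)=s_0,\qquad G_n(s)=\beta_n\,s_{n1}^{1/2}s_{n2}^{1/2}s_{n3}^{-1/2}.
\end{equation}
The known constant $\beta_n$ accounts for the rescaling and for the sign of $\theta_n$ on $\Theta$.

Let $\hat m_T$ be the average of $Z$ over the $\lfloor T/\ell\rfloor$ consecutive blocks of length $\ell$. Our explicit estimator is $G(\hat m_T)$, with each power $s^{\pm1/2}$ replaced by a Taylor polynomial about $1$ of degree $O(\log T)$.

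\begin{theorem}[\textbf{Error rate in every degree}]\label{thm:rate}
Let the prior be regular and supported in an admissible box. Suppose that $(A^\tp)^tf_n\not\to0$ as $t\to\infty$ for some $n$. Then, for all $T\ge1$ and $1\le d\le\infty$,
\begin{equation}\label{eq:rate}
c\Big(\frac1T+e^{-Cd}\Big)\le\inf_{\bar u}\J_d(T,\bar u)\le\J_d(T)\le C\Big(\frac1T+e^{-cd}\Big),
\end{equation}
where the infimum is over all inputs, without constraints. The upper bound is attained by an estimator that takes $O(T)$ operations, and it does not need the condition on $(A^\tp)^tf_n$. The lower bound holds for every regular prior, and it does not need Assumption~\ref{ass}(b),(c).
\end{theorem}

The condition on $(A^\tp)^tf_n$ says that a marginally stable or unstable mode affects the output. At $d=1$, the lower bound is the inconsistency observed in~\cite{VMM25}.

\begin{remark}[\textbf{Degree and active learning}]
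By~\eqref{eq:rate}, the best possible rate is $1/T$, and a degree of order $\log T$ is necessary and sufficient to reach it. The exponential dependence on $d$ in~\eqref{eq:gain} is thus sharp up to its base. Moreover, optimizing the input sequence gains at most a constant factor over random excitation, uniformly in $T$ and $d$.
\end{remark}

The upper bound cannot be extended to all the time-varying systems allowed in Theorem~\ref{thm:poly}.

\begin{proposition}[\textbf{Failure for time-varying dynamics}]\label{prop:ltv}
Let $n_x=N=2$, $f_1=(1,0)^\tp$, $f_2=(0,1)^\tp$, $B_t=\eye$ and $v_t\sim\mathcal N(0,\sigma^2)$, and let the prior be uniform on $[2,8]^3$. Let $x_0$ and the $w_t$ be Gaussian with covariance $\varsigma^2\eye$. For all large $\varsigma$ there are numbers $a_t\in[16,32]$ such that, with $A_t=a_t\eye$, we have $\J_\infty(T,\bar u)\ge2$ for all $T$ and $\bar u$.
\end{proposition}

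\subsection{Technical Proofs}
We use two published inequalities. The first is Burkholder's inequality~\cite{Bur88} combined with Minkowski's: real martingale differences $X_i$ satisfy
\begin{equation}\label{eq:burk}
\Big\|\sum_iX_i\Big\|_p\le(p-1)\Big(\sum_i\|X_i\|_p^2\Big)^{1/2}\qquad(p\ge2).
\end{equation}
We apply it to vectors componentwise. The second is the van Trees inequality~\cite{VT68,GL95}. Let the prior have density $\psi^2$, with $\psi$ smooth and compactly supported. Let the data have a positive density, smooth in $\theta$, with centred score and continuous Fisher information matrix $F(\theta)$. Then every estimator satisfies
\begin{equation}\label{eq:vt}
\E\|\theta-\hat\theta\|^2\ge\tr\Big[\Big(\int F\psi^2+4\int\nabla\psi\nabla\psi^\tp\Big)^{-1}\Big].
\end{equation}
In our model the outputs are mixtures of Gaussian vectors whose means are linear in $\theta$ with bounded coefficients. These conditions therefore hold, and we may differentiate under the integral. The score is the conditional expectation, given the data, of $\sum_t\zeta_t$, where
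\begin{equation}\label{eq:zeta}
\zeta_t=\sigma^{-2}\phi(x_t)\big(y_t-h_\theta(x_t)\big)=\sigma^{-2}\phi(x_t)v_t.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:resonance}]
Averaging $\prod_iH_{k_i}(y_{t_i})$ over the measurement noise gives
\begin{equation}\label{eq:expand}
\sum_{\gamma\in\mathsf F_{k_1}\times\dots\times\mathsf F_{k_\kappa}}\Big(\prod_ic_{k_i}(\gamma_i;\theta)\Big)\exp\Big(j\sum_i\ip{\gamma_i}{x_{t_i}}\Big).
\end{equation}
With $\xi_s(\gamma)=\sum_{i:\,t_i\ge s}(A^\tp)^{t_i-s}\gamma_i$, the dynamics give
\[
\sum_i\ip{\gamma_i}{x_{t_i}}=\ip{\xi_0(\gamma)}{x_0}+\sum_{s=1}^{t_\kappa}\ip{\xi_s(\gamma)}{Bu_{s-1}+w_s}.
\]
The linear map $\gamma\mapsto\eta(\gamma)=(B^\tp\xi_s(\gamma))_{s=1}^{t_\kappa}$ is injective on $(\R^{n_x})^\kappa$. Indeed, let $i$ be the largest index with $\gamma_i\ne0$. By the spacing of the times, $B^\tp\xi_{t_i-l}(\gamma)=B^\tp(A^\tp)^l\gamma_i$ for $0\le l<n_x$. By controllability, these vectors do not all vanish.

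The finitely many functions $u\mapsto e^{j\ip{\eta(\gamma)}u}$ arising in~\eqref{eq:expand} thus have distinct frequencies, so they are linearly independent in $L^2(\U^{t_\kappa})$. Inverting their Gram matrix gives a linear combination $\tilde\omega$ of their conjugates with $\E[\tilde\omega(u)e^{j\ip{\eta(\gamma)}u}]=\mathbf 1_{\{\gamma=g\}}$, where $g=(g_i)_i$. Multiply~\eqref{eq:expand} by $\tilde\omega$ and average over the inputs. Only $\gamma=g$ survives, and $\xi_0(g)=0$. Averaging over the process noise leaves the value of the resonance times the known positive number
\[
\beta=\exp\Big(-\frac12\sum_{s=1}^{t_\kappa}\xi_s(g)^\tp\Sigma_w\xi_s(g)\Big).
\]
Take $\omega=\operatorname{Re}\tilde\omega/\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relay}]
The eigenvalues of $A^L$ are algebraic. Some nonzero integer polynomial $p(z)=\sum_{i=0}^ep_iz^i$ therefore vanishes at each of them to order at least $n_x$, and so $p(A^L)=0$. We may assume that its coefficients have greatest common divisor $1$. Choose integers $b_i$ with $\sum_ib_ip_i=1$. The integer polynomial $p(z)\sum_ib_iz^{e-i}$ annihilates $A^L$, and its coefficient of $z^e$ is $1$. Evaluate it at $A^L$, multiply by $A^{t-Le}$ for $t\ge Le$, and solve for $A^t$.
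\end{proof}

Given $\theta$, the successive block copies of $Z-m(\theta)$ are martingale differences, by Lemma~\ref{lem:resonance} and time invariance. Since $h_\theta$ is bounded uniformly on $\Theta$ and the measurement noise is Gaussian, their $L^p$ norms are at most $Cp^{k/2}$. By~\eqref{eq:burk}, for any law of $x_0$,
\begin{equation}\label{eq:mhat}
\|\hat m_T-m(\theta)\|_p\le Cp^{1+k/2}\,T^{-1/2}\qquad(p\ge2,\ T\ge\ell,\ \theta\in\Theta).
\end{equation}
Put $W_T=DG(m(\theta))(\hat m_T-m(\theta))$ and $r_T=\lceil2\delta^{-1}\log T\rceil$. By~\eqref{eq:mhat}, $\|W_T\|_4\le CT^{-1/2}$. The following lemma is also needed in Section~\ref{sec:lattice}.

\begin{lemma}[\textbf{Polynomial surrogates}]\label{lem:surrogate}
For each polynomial $a(\theta)$ there are constants $C_a,T_a$ with the following property. For $T\ge T_a$ and $1\le r\le r_T$, there is a polynomial $\hat a$ in $\hat m_T$, of degree at most $3Nr+\deg a$, such that
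\[
\|\hat a-a(\theta)-\nabla a(\theta)^\tp W_T\|_4\le C_a\big(e^{-\delta r/2}+T^{-1}\big)\qquad(\theta\in\Theta).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:G}, $a\circ G$ is a finite linear combination of products $s_0^{e_0}\prod_{n,i}s_{ni}^{e_{ni}/2}$, with integers $e_{ni}$ and $0\le e_0\le\deg a$. Replace each $s_{ni}^{e_{ni}/2}$ by its Taylor polynomial of degree $r$ about $1$, and evaluate at $\hat m_T$. This defines $\hat a$. Write $\Delta=\|\hat m_T-m(\theta)\|$ and $\nu=3Nr+\deg a$, and let $R=\hat a-a(\theta)-\nabla a(\theta)^\tp W_T$.

The Taylor coefficients are binomial coefficients, which grow at most polynomially in their index. If $\Delta\le\delta$, the last $3N$ entries of $\hat m_T$ lie within $1-\delta$ of $1$, so $|\hat a-a(G(\hat m_T))|\le C_ae^{-\delta r/2}$. Taylor's theorem for $a\circ G$ at $m(\theta)$ then gives $|R|\le C_a(e^{-\delta r/2}+\Delta^2)$.

If $\Delta>\delta$, each Taylor polynomial is at most $C_a^{\,r}(1+\Delta)^r$ in modulus. As $1\le\Delta/\delta$, this gives $|R|\le(C_a\Delta)^\nu$. By~\eqref{eq:mhat},
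\[
\|R\|_4\le C_a\big(e^{-\delta r/2}+T^{-1}\big)+\big(C_a(4\nu)^{1+k/2}T^{-1/2}\big)^\nu.
\]
Since $3\le\nu=O(\log T)$, the last term is at most $T^{-\nu/3}\le T^{-1}$ for large $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Upper bound.} Apply Lemma~\ref{lem:surrogate} to the coordinates $a(\theta)=\theta_n$, with $r=\min\{r_T,\lfloor d/(4Nk)\rfloor\}$. The resulting estimator has degree at most $k(3Nr+1)\le d$ in $\bar y$. Uniformly on $\Theta$, its mean square error is at most
\[
C(T^{-1}+e^{-\delta r})\le C(T^{-1}+e^{-cd}).
\]
If $r=0$, or if $T$ is below the threshold of the lemma, a constant estimator gives the bound after enlarging $C$. Computing $\hat m_T$ takes $O(T)$ operations, and the Taylor polynomials take $O(\log T)$.

\emph{Lower bound in $T$.} For every input, \eqref{eq:zeta} bounds the Fisher information by $\sum_t\E_\theta[\zeta_t\zeta_t^\tp]\preceq CT\eye$. A regular prior dominates a positive multiple of a density $\psi^2$ as in~\eqref{eq:vt}. Hence $\J_d(T,\bar u)\ge\J_\infty(T,\bar u)\ge c/T$.

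\emph{Lower bound in $d$.} Choose $n$ with $(A^\tp)^tf_n\not\to0$. On the complex span of the vectors $(A^\tp)^tf_n$, the map $A^\tp$ has an eigenvalue of modulus at least $1$. A corresponding eigenfunctional does not vanish at $f_n$, since otherwise it would vanish on the whole span. It follows that $\inf_t\|(A^\tp)^tf_n\|>0$. Therefore $\operatorname{Var}\ip{f_n}{x_t}\ge ct$ and $|\E\phi_n(x_t)|\le2e^{-ct/2}$ for every input. Now use~\eqref{eq:affine}, $M\succeq0$, and the inequality $(X^{-1})_{nn}\ge1/X_{nn}$ for $X\succ0$:
\[
\J_1(T,\bar u)\ge\Big((\Sigma_\theta^{-1})_{nn}+4\sigma^{-2}\sum_{t\ge0}e^{-ct}\Big)^{-1}>0.
\]
Theorem~\ref{thm:poly}(ii) gives $\J_d(T,\bar u)\ge c\,C_\Pi^{-d}$. Averaging the two lower bounds proves~\eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ltv}]
For a finitely supported integer sequence $(k_s)_{s\ge0}$, define $\xi_s=k_s+a_s\xi_{s+1}$, with $\xi_s=0$ for large $s$. Consider one coordinate of the state trajectory modulo $2\pi$. For any input, the Fourier coefficient of its law at $(k_s)$ has squared modulus $\exp(-\varsigma^2\sum_s\xi_s^2)$. Let $X$ be the sum of these numbers over all nonzero sequences $(k_s)$.

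Choose the $a_s$ independently and uniformly in $[16,32]$, and put $V(\xi)=\max\{1,|\xi|^{-1/2}\}$. We claim that, for large $\varsigma$ and all $\xi\ne0$,
\begin{equation}\label{eq:lyap}
\E\sum_{k\in\Z}e^{-\varsigma^2(k+a_0\xi)^2}V(k+a_0\xi)\le\tfrac12V(\xi).
\end{equation}
If $|\xi|\le1/64$, the term $k=0$ is at most $V(\xi)/4$, and the others sum to at most $\sqrt2\sum_{k\ne0}e^{-\varsigma^2k^2/4}$. If $|\xi|>1/64$, then $a_0\xi$ modulo $1$ has density at most $5$, so the left side is at most $5\int_\R e^{-\varsigma^2s^2}V(s)\,\mathrm ds$. The last sum and this integral tend to $0$ as $\varsigma\to\infty$, which proves~\eqref{eq:lyap}.

Group the sequences by their last nonzero index $t$, and apply~\eqref{eq:lyap} $t$ times, using $V\ge1$. This gives
\[
\E X\le\sum_{t\ge0}2^{-t}\sum_{k\ne0}e^{-\varsigma^2k^2}.
\]
For large $\varsigma$ we can therefore fix $(a_s)$ with $\sqrt X\le1/108$. The two state coordinates are independent. By Parseval's identity, the law of $(x_0,\dots,x_T)$ modulo $2\pi$ is thus within $\sqrt X$ of the uniform law in total variation.

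Under the uniform law, exchanging $\theta_1$ and $\theta_2$ preserves the joint law of $(\theta,\bar y)$. Their posterior means then agree, so every estimator has error at least $\E(\theta_1-\theta_2)^2/2=3$. The posterior mean of the actual model takes values in $[2,8]^3$, so its loss is at most $108$. Its actual error is therefore at least $3-108\sqrt X\ge2$.
\end{proof}

\section{Lattice Frequencies}\label{sec:lattice}

In this section we add the following condition to Assumption~\ref{ass}.

\begin{assumption}\label{ass:lattice}
The additive group $\Lambda$ generated by the vectors $(A^\tp)^tf_n$, for $t\ge0$ and $1\le n\le N$, is discrete.
\end{assumption}

It holds when $A=\eye$ and the frequencies lie on a discrete Fourier grid. It also holds when $A$ and the $f_n$ have integer entries.

Let $(\lambda_i)$ be a basis of $\Lambda$, and define the \emph{phase} $z_t=(\ip{\lambda_i}{x_t}\bmod2\pi)_i$. The vector $\phi(x_t)$ is a function of $z_t$. Since $A^\tp\Lambda\subset\Lambda$, the phases form a controlled Markov chain on a torus. The $\lambda_i$ are linearly independent over $\R$, so the noise of this chain is a nondegenerate wrapped Gaussian. Hence there is $\epsilon\in(0,1)$ such that, for every input, the transition densities and the density of $z_0$ lie in $[\epsilon,1/\epsilon]$. Densities on the torus are taken relative to the uniform law. Under the random input the chain has a unique stationary law $\varpi$. It does not depend on $\theta$, and its density obeys the same bounds.

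\subsection{Exact asymptotic error}
Let $F_b(\theta)$ be the Fisher information matrix of the block $(u_0,\dots,u_{b-1},y_1,\dots,y_b)$ when $z_0\sim\varpi$.

\begin{theorem}[\textbf{Logarithmic degree attains the MMSE}]\label{thm:exact}
Let the prior be supported on an admissible box $\Theta$ and have a continuous positive density there. Then $\I(\theta)=\lim_{b\to\infty}F_b(\theta)/b$ exists and is positive definite on $\Theta$. There is a constant $C_\star$ such that, for any degrees $d_T\ge C_\star\log T$,
\[
\lim_{T\to\infty}T\J_{d_T}(T)=\lim_{T\to\infty}T\J_\infty(T)=\int\tr\big[\I(\theta)^{-1}\big]\,\Pi(\mathrm d\theta).
\]
Moreover, for each $\eta>0$, some estimator of degree at most $C_\star\log T$ takes $O(T)$ operations and has error at most $(1+\eta)\J_\infty(T)$ for all large $T$.
\end{theorem}

The limit has the form expected from likelihood theory for hidden Markov models~\cite{BRR98,DMR04}. The theorem establishes that the information is nonsingular in this model and that polynomials of logarithmic degree extract all of it. If an unstable or marginally stable mode affects the output, Theorem~\ref{thm:rate} shows that $\J_1(T)/\J_\infty(T)$ grows linearly in $T$. In contrast, $\J_{d_T}(T)/\J_\infty(T)\to1$.

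\subsection{Consistency for general priors}
An admissible box fixes the signs of $\theta_1,\dots,\theta_N$. We now determine how much prior knowledge of this kind is needed. Let $\G$ be the group of matrices $\operatorname{diag}(1,\varepsilon_1,\dots,\varepsilon_N)$, with $\varepsilon_n=\pm1$, for which some $a\in\R^{n_x}$ satisfies
\begin{equation}\label{eq:group}
e^{j\ip{f_n}{A^ta}}=\varepsilon_n\qquad\text{for all }t\ge0\text{ and }1\le n\le N.
\end{equation}
Let $\mathcal E=\E\|\theta-\E[\theta\mid\G\theta]\|^2$. This is the error of an observer who is told only the orbit $\G\theta$.

\begin{proposition}[\textbf{Necessary and sufficient consistency condition}]\label{prop:consistency}
Let the prior have a density $\varrho$ and a finite second moment. Then
\[
\epsilon\,\mathcal E\le\inf_{T,\bar u}\J_\infty(T,\bar u)\le\lim_{T\to\infty}\J_\infty(T)\le\mathcal E.
\]
In particular, consistent estimation from one trajectory is possible if and only if, for every $g\in\G\setminus\{\eye\}$, we have $\varrho(\theta)\varrho(g\theta)=0$ for almost all $\theta$.
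\end{proposition}

\subsection{Technical Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $\rho=1-\epsilon^2$. Let $\E^\circ_\theta$ and $\|\cdot\|^\circ_p$ refer to the stationary start $z_0\sim\varpi$. Write $Y=(u_0,\dots,u_{b-1},y_1,\dots,y_b)$. For a function $U$ of $(\theta,Y,z_0,z_b)$, let $U^{(i)}$ be its shift by $ib$ time steps. In this proof, $C$ does not depend on $b$.

\smallskip
\emph{Step 1: sums over blocks.} If $\E_\theta^\circ U=0$ and $p\in\{2,4\}$, then
\begin{equation}\label{eq:blocks}
\Big\|\sum_{i=0}^{K-1}U^{(i)}\Big\|_p\le C\sqrt K\,\|U\|_p^\circ.
\end{equation}
The actual law of $z_0$ is at most $\epsilon^{-2}\varpi$, so it suffices to prove this for the stationary start. The kernel of the phase chain can be written as $\epsilon^2\varpi+\rho P'$, where $P'$ is a Markov kernel that preserves $\varpi$. It therefore contracts centred functions in $L^p(\varpi)$ by the factor $\rho$. Let $\mathcal F_i$ be generated by the phases and outputs up to time $ib$ and the inputs before that time, and let it be trivial for $i<0$. Then $\|\E_\theta^\circ[U^{(i)}\mid\mathcal F_{i-l}]\|_p^\circ\le\rho^l\|U\|_p^\circ$ for $l\ge0$. Write
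\[
U^{(i)}=\sum_{l\ge0}\Big(\E_\theta^\circ[U^{(i)}\mid\mathcal F_{i+1-l}]-\E_\theta^\circ[U^{(i)}\mid\mathcal F_{i-l}]\Big).
\]
For fixed $l$, the summands are martingale differences in $i$ of norm at most $2\rho^{l-1}\|U\|_p^\circ$. Applying~\eqref{eq:burk} and summing over $l$ proves~\eqref{eq:blocks}.

\smallskip
\emph{Step 2: the end phases add little information.} Define
\[
S_b=\E^\circ_\theta\Big[\sum_{t=1}^b\zeta_t\,\Big|\,Y\Big],\qquad S_b^+=\E^\circ_\theta\Big[\sum_{t=1}^b\zeta_t\,\Big|\,Y,z_0,z_b\Big],\qquad F_b^+=\E^\circ_\theta[S_b^+(S_b^+)^\tp].
\]
Here $S_b$ is the score of $Y$, so its covariance is $F_b$. The function $S_b^+$ does not depend on the initial law, and it has mean zero given $z_0$.

We use the standard forgetting argument. Given $(Y,z_0,z_b)$, the interior phases form a Markov chain. Its step from $z_{t-1}$ has density proportional to $\mathsf p_t(z_{t-1},\cdot)\beta_t(\cdot)$. Here $\mathsf p_t\in[\epsilon,1/\epsilon]$ is the original transition density, and $\beta_t>0$ depends only on $(\theta,Y,z_b)$. This step density is at least $\epsilon^2\beta_t/\int\beta_t$. Changing $z_0$ therefore changes the conditional law of $z_t$ by at most $\rho^t$ in total variation. The same argument backwards in time bounds the effect of $z_b$ by $\rho^{b-t}$. As a function of $z_t$, the vector $\zeta_t$ is bounded by $C(1+|y_t|)$. Averaging over the end phases gives
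\[
\|S_b^+-S_b\|\le C\sum_{t=1}^b(1+|y_t|)(\rho^t+\rho^{b-t}).
\]
Since $S_b=\E_\theta^\circ[S_b^+\mid Y]$, we conclude that
\begin{equation}\label{eq:forget}
\|S_b^+-S_b\|_2^\circ\le C,\qquad0\preceq F_b^+-F_b\preceq C\eye.
\end{equation}
The shifts of $S_b^+$ are martingale differences. Their conditional second moments are functions of the initial phase of the block, bounded by $Cb$. The law of $z_t$ tends to $\varpi$ in total variation. For fixed $b$, the sum $\Xi_K=\sum_{i<K}(S_b^+)^{(i)}$ therefore satisfies
\begin{equation}\label{eq:Xi}
K^{-1}\E_\theta[\Xi_K\Xi_K^\tp]\longrightarrow F_b^+(\theta)\qquad\text{uniformly on }\Theta.
\end{equation}

\smallskip
\emph{Step 3: the information rate.} Split a block of length $b+b'$ into two, and mark quantities of the second part with a tilde. By the Markov property, $S_{b+b'}$ is the projection of $S_b^++\tilde S_{b'}^+$ on the functions of the data. That sum has covariance $F_b^++F_{b'}^+$. By~\eqref{eq:forget}, it is within $L^2$ distance $C$ of $S_b+\tilde S_{b'}$, which is a function of the data. The projection therefore lowers its covariance by at most $C\eye$, and so $\|F_{b+b'}-F_b-F_{b'}\|\le C$. Fekete's lemma, applied to each entry and to its negative, gives a limit $\I$ with
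\begin{equation}\label{eq:inforate}
\|F_b(\theta)-b\,\I(\theta)\|\le C.
\end{equation}
As a uniform limit of continuous functions, $\I$ is continuous.

From now on let $b$ be a multiple of $\ell$. The quantity $W_b$, defined after~\eqref{eq:mhat}, is a function of $(\theta,Y)$. Differentiating the identities $\E_\theta^\circ\hat m_b=m(\theta)$ and $G(m(\theta))=\theta$ gives
\begin{equation}\label{eq:WS}
\E_\theta^\circ[W_bS_b^\tp]=DG(m(\theta))\,Dm(\theta)=\eye.
\end{equation}
By~\eqref{eq:mhat}, $\E_\theta^\circ\|W_b\|^2\le C/b$. The Cauchy--Schwarz inequality then gives $F_b\succeq(b/C)\eye$, and hence $\I\succeq C^{-1}\eye$.

By monotonicity in $T$, it is enough to prove the two remaining bounds along $T=Kb$, for each fixed $b$.

\smallskip
\emph{Step 4: lower bound.} Conditioning $\sum_{t=0}^T\zeta_t$ on the data and on $z_0,z_b,\dots,z_{Kb}$ gives $\zeta_0+\Xi_K$. The Fisher information of the data is thus at most the covariance of $\zeta_0+\Xi_K$. By~\eqref{eq:Xi}, this covariance is $T(F_b^+/b+o(1))$.

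Fix $\eta>0$. Because the prior density is continuous, it dominates a finite sum $\sum_i\alpha_i\psi_i^2$ with $\alpha_i>0$ and $\sum_i\alpha_i\ge1-\eta$, where each $\psi_i^2$ is a probability density as in~\eqref{eq:vt} whose support has diameter at most $\eta$. To obtain it, partition $\Theta$ into small boxes and take a smooth cutoff in each. Applying~\eqref{eq:vt} to each $\psi_i$ yields
\[
\liminf_{T\to\infty}T\J_\infty(T)\ge\sum_i\alpha_i\tr\Big[\Big(\int b^{-1}F_b^+\psi_i^2\Big)^{-1}\Big].
\]
Let $b\to\infty$ and then $\eta\to0$. By \eqref{eq:forget}, \eqref{eq:inforate} and the uniform continuity of $\I$, the right side tends to $\int\tr[\I^{-1}]\,\mathrm d\Pi$.

\smallskip
\emph{Step 5: a polynomial one-step correction.} Fix $b$. Let $\mathcal H$ be the space of $\R^{N+1}$-valued functions $U(\theta,Y)$ with finite squared norm $\int\E_\theta^\circ\|U\|^2\,\Pi(\mathrm d\theta)$. The linear operator
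\[
\mathcal LU=U-\E_\theta^\circ U-\E_\theta^\circ[US_b^\tp]\,W_b
\]
is bounded on $\mathcal H$. By~\eqref{eq:WS}, it fixes $V=F_b^{-1}S_b-W_b$. Polynomials in $(\theta,Y)$ are dense in $\mathcal H$. Indeed, $(\theta,Y)$ has all exponential moments, so a function orthogonal to all polynomials defines a measure whose Fourier transform is entire and has zero Taylor series. We may thus choose a finite sum
\[
\tilde V=\sum_\alpha a_\alpha(\theta)X_\alpha(Y)\qquad\text{with}\qquad\|\mathcal L\tilde V-V\|_{\mathcal H}\le1/b,
\]
where the $a_\alpha$ are vector polynomials and the $X_\alpha$ are monomials. The mean $\chi_\alpha(\theta)=\E_\theta^\circ X_\alpha$ is a polynomial in $\theta$, and $\nabla\chi_\alpha=\E_\theta^\circ[X_\alpha S_b]$. Therefore
\begin{equation}\label{eq:LV}
\mathcal L\tilde V=\sum_\alpha a_\alpha\big(X_\alpha-\chi_\alpha-\nabla\chi_\alpha^\tp W_b\big).
\end{equation}

Let $\hat\theta$, $\hat a_\alpha$ and $\hat\chi_\alpha$ be the surrogates of $\theta$, $a_\alpha$ and $\chi_\alpha$ from Lemma~\ref{lem:surrogate}, taken componentwise with $r=r_T$. Put $\bar X_\alpha=K^{-1}\sum_{i<K}X_\alpha^{(i)}$ and define
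\[
\theta^\star=\hat\theta+\sum_\alpha\hat a_\alpha(\bar X_\alpha-\hat\chi_\alpha).
\]
For fixed $b$, this estimator takes $O(T)$ operations, and its degree in $\bar y$ is at most $6Nkr_T+O(1)$. For large $T$ this is below $C_\star\log T$, where $C_\star=13Nk/\delta$ does not depend on $b$.

By Lemma~\ref{lem:surrogate}, the following expansions hold in $L^4$, uniformly on $\Theta$:
\begin{gather*}
\hat\theta=\theta+W_T+O(T^{-1}),\qquad\hat a_\alpha=a_\alpha+O(T^{-1/2}),\\
\bar X_\alpha-\hat\chi_\alpha=\bar X_\alpha-\chi_\alpha-\nabla\chi_\alpha^\tp W_T+O(T^{-1}).
\end{gather*}
The last expression is $O(T^{-1/2})$ by~\eqref{eq:blocks}. Also, $W_T=K^{-1}\sum_{i<K}W_b^{(i)}$. H\"older's inequality and~\eqref{eq:LV} now give, in $L^2$,
\[
\theta^\star-\theta=\frac1K\sum_{i<K}(W_b+\mathcal L\tilde V)^{(i)}+O(T^{-1})=\frac1KF_b^{-1}\Xi_K+\frac1K\sum_{i<K}U^{(i)}+O(T^{-1}),
\]
where $U=F_b^{-1}(S_b-S_b^+)+\mathcal L\tilde V-V$. We have $\E_\theta^\circ U=0$. By~\eqref{eq:forget} and Step~3, $\int\E_\theta^\circ\|U\|^2\,\mathrm d\Pi\le C/b^2$. From~\eqref{eq:blocks} and~\eqref{eq:Xi} we obtain
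\[
\limsup_{K\to\infty}\big(T\,\E\|\theta^\star-\theta\|^2\big)^{1/2}\le\Big(\int b\,\tr\big[F_b^{-1}F_b^+F_b^{-1}\big]\,\mathrm d\Pi\Big)^{1/2}+\frac C{\sqrt b}.
\]
As $b\to\infty$, the right side tends to $(\int\tr[\I^{-1}]\,\mathrm d\Pi)^{1/2}$. Together with Step~4 and $\J_\infty\le\J_{d_T}$, this proves both limits. Fixing one sufficiently large $b$ proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:consistency}]
\emph{Lower bound.} The law of $z_0$ dominates $\epsilon$ times the uniform law. The error of any estimator is therefore at least $\epsilon$ times its error under a uniform initial phase. Let $g\in\G$, with $a$ as in~\eqref{eq:group}. Adding $a$ to $x_0$ preserves the uniform law of $z_0$ and replaces every $\phi(x_t)$ by $g\phi(x_t)$. Under that law, the distribution of $\bar y$ thus depends on $\theta$ only through $\G\theta$, and the error is at least $\mathcal E$.

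\emph{Upper bound.} Call a function of $\theta$ \emph{recoverable} if it is almost surely a function of the infinite input-output record. The value of every resonance is recoverable, by Lemma~\ref{lem:resonance} and the law of large numbers for martingale differences with bounded variances. In particular, $\theta_0$ is recoverable. Consider any relation
\begin{equation}\label{eq:relation}
\sum_{i=1}^\kappa\eta_i(A^\tp)^{\tau_i}f_{n_i}=0,\qquad\eta_i=\pm1,\quad\tau_i\ge0,
\end{equation}
with repetitions allowed. Choose relays $(\Rel_i,q^i)$ one after another, with spacings at least $n_x$ and so large that all the numbers $\tau_i+s$, $s\in\Rel_i$, are at least $n_x$ apart. For large $t$, the triples
\[
(t+\tau_i+s,\ |q_s^i|,\ \eta_iq_s^if_{n_i}),\qquad s\in\Rel_i,\quad1\le i\le\kappa,
\]
form a resonance, by Lemma~\ref{lem:relay} and~\eqref{eq:relation}. Its value is $\prod_iQ_{n_i}^{\Rel_i}$. As in~\eqref{eq:m}, each $\theta_{n_i}Q_{n_i}^{\Rel_i}$ is also the value of a resonance. These polynomials are almost surely nonzero, because the prior has a density. Taking the quotient shows that $\prod_i\theta_{n_i}$ is recoverable. The relation $f_n-f_n=0$ gives $\theta_n^2$ as a special case.

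Let $\theta'$ be a conditionally independent copy of $\theta$, given the infinite record. There are countably many relations. Hence, almost surely, $\theta_0'=\theta_0$ and $\theta'_n=\varepsilon_n\theta_n$, with signs such that $\prod_i\varepsilon_{n_i}=1$ for every relation~\eqref{eq:relation}. The assignment $(A^\tp)^tf_n\mapsto\varepsilon_n$ then extends to a homomorphism $\Lambda\to\{\pm1\}$. Since the basis $(\lambda_i)$ is linearly independent over $\R$, this homomorphism equals $e^{j\ip\cdot a}$ for some $a$. Thus $\theta'\in\G\theta$ almost surely, which means that the orbit is recoverable. By martingale convergence, $\J_\infty(T)$ tends to the MMSE given the infinite record, and this is at most $\mathcal E$.

Finally, for almost every $\theta$ the orbit has $|\G|$ distinct points, whose conditional probabilities are proportional to $\varrho(g\theta)$. So $\mathcal E=0$ exactly when almost every orbit contains at most one point of positive density.
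\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{\bf Example 1: the planar robot}
The benchmark of~\cite{VMM25} has $A=\eye$, $B=0.1\,\eye$, $\Sigma_w=\sigma_w^2\eye$, ten nonzero frequencies in $\frac{2\pi}{10}\Z\times\frac{2\pi}6\Z$, and the uniform prior on $[2,8]^{11}$. For $\sigma_w>0$ it satisfies the hypotheses of Theorems~\ref{thm:rate} and~\ref{thm:exact}. One trajectory therefore suffices for an error of order $1/T$.

The cancellation is easy to see with $\U=[-50,50]\times[-30,30]$, which respects the velocity limits of that benchmark. Then $Bu_t$ is uniform over a period cell, and for $t,n\ge1$,
\[
\E_\theta\big[\cos(\ip{f_n}{Bu_t})\,y_ty_{t+1}\big]=e^{-\sigma_w^2\|f_n\|^2/2}\,\theta_n^2.
\]
This correlation is damped by only one step of process noise. For any fixed input, the mean of $\phi_n(x_t)$, on which the affine estimator relies, is damped by all $t$ steps.

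\medskip
\paragraph{\bf Example 2: exponential instability}
For the scalar system $A=1.1$, $B=1$, the identity $A^t=10A^{t+1}-11A^{t-1}$ is a relay of spacing $1$. Theorem~\ref{thm:rate} gives the rate $1/T$ for arbitrary frequencies and any uniform prior on a positive box, although the variance of the state grows exponentially.

\medskip
\paragraph{\bf Example 3: a Gaussian prior}
Take $n_x=N=1$, $f_1=1$, $B=1$, an integer $A\ge1$ and a Gaussian prior. By the lower bound of Theorem~\ref{thm:rate}, no estimator of fixed degree is consistent. Condition~\eqref{eq:group} with $\varepsilon_1=-1$ has a solution exactly when $A$ is odd. By Proposition~\ref{prop:consistency}, the posterior mean is consistent for even $A$, whereas no estimator is consistent for odd $A$.

\medskip
\paragraph{\bf Scope of the results}
We report no simulations, and the constants have not been optimized. They depend on the frequencies, on $\U$ and on the integers in the relays, and they can be very large. The $O(T)$ costs exclude the one-time computation of the estimators' coefficients. The exact optimizer of Theorem~\ref{thm:poly} is at least as accurate as the affine estimator at every horizon, but it uses $2d$ prior moments and $\binom{T+1+d}{d}$ monomials. The linear-time estimators are shown to improve on the affine one only for large $T$. We have not determined whether the upper bound in~\eqref{eq:rate} holds for transcendental eigenvalues, or whether Theorem~\ref{thm:exact} holds without Assumption~\ref{ass:lattice}.

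\end{document}
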